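# The Complexity of PAC Teaching at a Fixed Error Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

In PAC teaching, a teacher selects examples for a learner whose consistency checks fail at random. Telle, Håvardstun and Hernández-Orallo find optimal teaching sets by exhaustive search, but their lower bounds use a learner that makes no errors. We determine how far exhaustive search can be improved at any fixed error rate $\gamma\in(0,1/2)$. For exact identification and a consistency matrix with $N$ entries, we find a teaching set whose success probability is within any fixed $\varepsilon$ of optimal in deterministic time $N^{O(\log^2N)}$. Our main result is that the squared logarithm is necessary. Under the Satisfiability Hypothesis, for every $\zeta>0$, time $N^{O(\log^{2-\zeta}N)}$ does not suffice even to distinguish success probability $0.99$ from $0.01$. For smaller tolerances the algorithm has exponent $O(\varepsilon^{-2}\log^2N)$, and the lower bound matches it down to $\varepsilon=(\log N)^{-1/2}$. When approximately correct concepts are also accepted, the same gap problem becomes NP-hard.

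## 1 Introduction

Classical machine teaching is a covering problem. A single counterexample eliminates a wrong concept, so a smallest teaching set is a smallest hitting set (Shinohara and Miyano, 1991; Goldman and Kearns, 1995). Covering methods also apply to the noise-tolerant learner of Singla et al. (2014), which lowers the weight of a concept each time it is contradicted.

Telle, Håvardstun and Hernández-Orallo (2026) introduced a different kind of imperfection. Their learner can be wrong about whether a concept is contradicted at all. Its *prudent* strategy is to select the concept that passes the most checks. They compute an optimal set of at most $k$ examples from a pool $X$ by trying about $|X|^k$ candidates. They also prove W[2]-hardness and exponential lower bounds, by setting every error probability to zero and recovering Hitting Set. These bounds do not tell us the complexity of teaching a learner that errs, say, once in ten checks.

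We answer this question for a teacher that may lose $\varepsilon$ in success probability. Let $C$ be the concept class and $N=|C||X|$. For exact identification and every tolerance $\varepsilon=\varepsilon_0(\log N)^{-\beta}$, with constants $0<\varepsilon_0<1$ and $0\le\beta\le1/2$, the complexity is

$$N^{(\log N/\varepsilon)^{2\pm o(1)}}.$$

The upper bound is unconditional. The lower bound assumes the Satisfiability Hypothesis (SH) of Stearns and Hunt (1990). This is weaker than the Exponential Time Hypothesis, and is unaffected by the reported refutation of the latter (see MIT Hardness Group et al., 2026).

Quasi-polynomial lower bounds are known for the VC and Littlestone dimensions (Manurangsi and Rubinstein, 2017) and for the recursive teaching dimension (Manurangsi, 2023). There the exponent is about $\log N$. As in the birthday repetition of Aaronson, Impagliazzo and Moshkovitz (2014), it arises from encoding $M$ clauses in an instance of size about $2^{\sqrt M}$. We encode them in a teaching instance of size $2^{O(M^{1/3})}$.

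The following intuition explains the square. Among $e^\ell$ wrong concepts, the luckiest gains about $\sqrt{k\ell}$ from the errors on $k$ examples. Each should therefore be contradicted about $\sqrt{k\ell}$ times. If these numbers vary as they would under random selection of examples, the luckiest concept gains a further $\Theta(\ell)$. The count of the target itself fluctuates by $\sqrt k$. Thus random selection is good enough when $\ell\ll\varepsilon\sqrt k$. Below this threshold the teacher benefits from balancing the contradictions exactly, and we show that doing so is hard.

Section 2 fixes the model, and Section 3 proves two estimates for the learner's counts. Section 4 gives the algorithm, the matching lower bound, and the NP-hardness of approximate identification.

## 2 Definitions

We use the model of Telle et al. (2026). The input is a matrix listing a class $C$ of at least two distinct functions $X\to\{0,1\}$, a target $c^*\in C$, and rational error probabilities $\gamma_L(c,x)$. Runtimes suppress factors polynomial in the bit length of these probabilities. A concept other than $c^*$ is a *rival*. We write $\log$ for the binary logarithm.

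A teaching set is a subset $S\subseteq X$, labelled by $c^*$. For each $c\in C$ and $x\in S$ the learner checks whether $c(x)=c^*(x)$. It gets the wrong answer with probability $\gamma_L(c,x)$, independently for all pairs. Let $Ct(c,S)$ be the number of checks that $c$ passes. Let $\Delta_c(S)$ be the number of examples in $S$ on which $c$ really differs from $c^*$.

A concept is *good* if the fraction $sim(c,c^*)$ of $X$ on which it agrees with $c^*$ is at least $q$, and *bad* otherwise. **Exact identification** means $q=1$. The prudent learner selects a concept of highest count, with ties resolved against the teacher. Define

$$\mathrm{Succ}(S)=P\Big[\max_{c\text{ good}}Ct(c,S)>\max_{c\text{ bad}}Ct(c,S)\Big],\qquad \mathrm{OPT}_k=\max_{|S|\le k}\mathrm{Succ}(S).$$

Dynamic programming computes $\mathrm{Succ}(S)$ in polynomial time (Telle et al., Lemma 1). We add a tolerance to two of their optimization problems:

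- An **$\varepsilon$-probable-optimizer** takes $k\le|X|$ and finds $S$ with $|S|\le k$ and $\mathrm{Succ}(S)\ge\mathrm{OPT}_k-\varepsilon$.
- An **$\varepsilon$-size-optimizer** takes an achievable probability $p$ and finds $S$ with $\mathrm{Succ}(S)\ge p-\varepsilon$ that is no larger than any set achieving $p$.

Errors are *concept-independent* if $\gamma_L(c,x)=\gamma_x$, and *uniform* if they all equal one number $\gamma$. With uniform errors, the similarity used in teaching for employment is $\gamma+(1-2\gamma)\,sim(c,c^*)$. Our results for uniform errors therefore apply to employment after rescaling $q$.

Extra examples can hurt. Take two concepts and $\gamma=0.1$. One distinguishing example gives success probability $0.81$. Adding an example on which they agree lowers this to $0.81\cdot0.91+0.18\cdot0.09=0.7533$. Hence the monotonicity asserted in Theorem 1 of Telle et al. fails as stated, and our lower bounds must handle every size up to $k$.

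SH states that there is no $\zeta>0$ for which CNF-SAT on inputs of length $L$ can be solved in deterministic time $O(2^{L^{1-\zeta}})$. We combine it with the quasi-linear PCP theorem (Ben-Sasson and Sudan, 2008; Dinur, 2007), in the bounded-occurrence form given by the reduction of Papadimitriou and Yannakakis (1991).

**PCP theorem.** *There are constants $\delta>0$ and $d$, and a polynomial-time map from CNF formulas of length $L$ to 3-CNF formulas $F$ with $M\le L(\log L)^{O(1)}$ clauses, such that each variable of $F$ occurs in at most $d$ clauses. If the input is satisfiable then so is $F$. Otherwise every assignment violates at least $\delta M$ clauses of $F$.*

## 3 Learner behavior

Write $\phi$ and $\Phi$ for the standard normal density and distribution function. For concept-independent errors and $y\in[0,1]^X$, put

$$D_c(y)=\sum_{x:\,c(x)\ne c^*(x)}(1-2\gamma_x)y_x,\qquad V(y)=\sum_x\gamma_x(1-\gamma_x)y_x .$$

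We identify sets with their indicator vectors. Then $Ct(c,S)$ has variance $V(S)$ and mean $\mu-D_c(S)$, where $\mu=\sum_{x\in S}(1-\gamma_x)$. Our first estimate is a standard quantile coupling, in the manner of Komlós, Major and Tusnády (1975).

**Lemma 1.** *There is an absolute constant $K_0\ge8$ with the following property. Let errors be concept-independent, let $0<\varepsilon\le1/10$, and put $R=\sqrt{2\ln(2|C|/\varepsilon)}$. Suppose $\sigma=\sqrt{V(S)}\ge K_0R^2/\varepsilon$. Then the counts can be coupled with independent standard normals $Z_c$ so that*

$$|Ct(c,S)-(\mu-D_c(S)+\sigma Z_c)|\le\varepsilon\sigma/2\quad\text{for all }c$$

*on the event $\mathcal E=\{|Z_c|<R\text{ for all }c\}$. This event has probability at least $1-\varepsilon$.*

*Proof.* We use Cramér's estimate for bounded summands (Feller, 1943). Let $W$ be a sum of independent centered variables bounded by 1 in absolute value, with total variance $\sigma^2$. If $z\ge0$ and $(1+z)/\sigma$ is below an absolute constant, then

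$$P[W>z\sigma]=(1-\Phi(z))\exp\big(O((1+z)^3/\sigma)\big),$$

with an absolute implied constant.

Apply this to the centered count $W$ of $c$, and to $-W$. On $[z-1,z+1]$ the derivative of $-\ln(1-\Phi)$ is $\Omega(1+z)$. So the distribution function $H$ of $W/\sigma$ satisfies

$$\Phi(z-\tau)\le H(z)\le\Phi(z+\tau)\qquad(|z|\le R+1)$$

for some $\tau=O(R^2/\sigma)$. For large $K_0$ we have $\tau\le\varepsilon/4$.

Realize $W/\sigma$ as $\inf\{z:H(z)\ge\Phi(Z_c)\}$. This is within $2\tau$ of $Z_c$ when $|Z_c|<R$. Finally, $P[|Z_c|\ge R]\le2e^{-R^2/2}=\varepsilon/|C|$. ∎

The main lower bound needs a finer estimate, which we get by exponential tilting.

**Lemma 2.** *Fix a uniform error $\gamma\in(0,1/2)$. There are a constant $K\ge1$ and a convex function $I$ on $[0,1]$, with $\alpha^2/K\le I(\alpha)\le K\alpha^2$, such that the following hold whenever $|S|=s\ge1$, $\Delta_c(S)=\alpha s$ and $\tau\ge0$.*

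*(a) $P[Ct(c,S)\ge(1-\gamma)s-\tau]\le\exp(-sI(\alpha)+K\alpha\tau)$.*

*(b) If $\tau\le s/K$ and $(1-\gamma)s+\tau$ is an integer, then*

$$P[Ct(c,S)=(1-\gamma)s+\tau]\ge\frac{\exp(-sI(\alpha)-K\alpha\tau-K\tau^2/s)}{s+1}.$$

*Proof.* The logarithmic moment generating function of $Ct(c,S)-(1-\gamma)s$ is $s\Lambda_\alpha$, where

$$\Lambda_\alpha(\lambda)=(1-\alpha)\ln(\gamma+(1-\gamma)e^\lambda)+\alpha\ln(1-\gamma+\gamma e^\lambda)-(1-\gamma)\lambda .$$

Put $I(\alpha)=-\min_\lambda\Lambda_\alpha(\lambda)$. It is convex, being a maximum of affine functions of $\alpha$.

We have $\Lambda_\alpha(0)=0$ and $\Lambda_\alpha'(0)=-(1-2\gamma)\alpha$. Also $\Lambda'_\alpha(\bar\lambda)\ge0$ at $\bar\lambda=2\ln\frac{1-\gamma}\gamma$. Choose $K\ge(1-2\gamma)^{-2}$ so that $1/K\le\Lambda_\alpha''\le1/4$ on $[0,\bar\lambda+1]$ for all $\alpha$. The minimizer $\lambda_\alpha$ then lies in $[0,\min(\bar\lambda,K\alpha)]$, and $2(1-2\gamma)^2\alpha^2\le I(\alpha)\le K\alpha^2$. Part (a) is the exponential Markov inequality at $\lambda_\alpha$.

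For (b), choose $\lambda\in[\lambda_\alpha,\lambda_\alpha+K\tau/s]$ with $\Lambda_\alpha'(\lambda)=\tau/s$, and reweight the distribution by $e^{\lambda Ct(c,S)}$. The count is still a sum of independent Bernoulli variables, and its mean is now the integer $(1-\gamma)s+\tau$. An integer mean of such a sum is a mode (Darroch, 1964), so this value has reweighted probability at least $1/(s+1)$. Undoing the reweighting multiplies its probability by $e^{s\Lambda_\alpha(\lambda)-\lambda\tau}\ge e^{-sI(\alpha)-\lambda\tau}$. ∎

## 4 Computing near-optimal PAC teaching sets

### 4.1 An algorithm for exact identification

In this subsection $q=1$, and errors are concept-independent with $\gamma_x\in[\gamma,1/2]$ for a fixed $\gamma>0$. Take $\varepsilon$ and $R$ as in Lemma 1, and put $t=\varepsilon/R$. For a vector $u$ indexed by the rivals, define

$$\Psi(u)=P[Z_c<Z_{c^*}+u_c\text{ for all rivals }c]=\int\phi(z)\prod_c\Phi(z+u_c)\,dz .$$

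This function is nondecreasing, and $\Psi(0)=1/|C|$. It is log-concave, since marginals of log-concave functions are log-concave (Prékopa, 1973). Adding $a\ge0$ to every coordinate just shifts $Z_{c^*}$, so it raises $\Psi$ by at most $a$. Under the hypothesis of Lemma 1 we therefore have

$$\big|\mathrm{Succ}(S)-\Psi\big(D(S)/\sqrt{V(S)}\big)\big|\le2\varepsilon. \tag{1}$$

Let $u\ge0$ and $\bar u_c=\min(u_c,2R)$. On $\mathcal E$, replacing $u$ by $\bar u$ does not change the event defining $\Psi$. Since also $(1-t)u_c\ge\bar u_c-2\varepsilon$, we get

$$\int_{-R}^R\phi(z)\prod_c\Phi(z+\bar u_c)\,dz\ge\Psi(u)-\varepsilon,\qquad \Psi((1-t)u)\ge\Psi(u)-3\varepsilon. \tag{2}$$

Put $J=\lceil(2K_0R^2/\varepsilon)^2\rceil$. For each integer $j$ with $J\le j\le k$, let

$$Y_j=\Big\{y\in[0,1]^X:\ \sum_xy_x\le k,\ \ j-1\le V(y)\le j\Big\}.$$

The next lemma rounds these fractional teaching sets. It uses the method of pessimistic estimators (Raghavan, 1988).

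**Lemma 3.** *Given $y\in Y_j$, we can find in deterministic time $(N/\varepsilon)^{O(1)}$ a set $S$ with $|S|\le k$ and $\mathrm{Succ}(S)\ge\Psi(D(y)/\sqrt j)-8\varepsilon$.*

*Proof.* Let $g(v)=-\ln\Phi(v)=\int_v^\infty\phi/\Phi$. For a standard normal $Z$ we have $(\ln(\phi/\Phi))''(v)=-\mathrm{Var}(Z\mid Z<v)<0$. So the integrand is log-concave, and hence so is $g$. With $\lambda(v)=-g'(v)/g(v)$, this gives

$$g(v+a)\le g(v)e^{-\lambda(v)a}\quad\text{for all real }a. \tag{3}$$

Since $g\ge1-\Phi$, we also have $0<\lambda(v)\le\frac{\phi(v)}{\Phi(v)(1-\Phi(v))}\le2(1+|v|)$. This is at most $8R$ when $|v|\le3R$.

First choose $S$ at random, including each $x$ independently with probability $(1-t)y_x$. Write $U_c=D_c(S)/\sqrt j$ and $u_c=\min(D_c(y)/\sqrt j,2R)$. The coefficients of $D_c$ lie in $[0,1]$, and $1-e^{-a}\ge a-a^2/2$ for $a\ge0$. Thus, for $0\le\lambda\le8R$,

$$\mathbb E\,e^{-\lambda U_c}\le\exp\Big(-\lambda\Big(1-\frac{\lambda}{2\sqrt j}\Big)(1-t)u_c\Big)\le e^{-\lambda(u_c-3\varepsilon)}. \tag{4}$$

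The last step uses $2R(t+4R/\sqrt j)\le3\varepsilon$. For $|z|\le R$ define

$$G_z(S)=\sum_cg(z+u_c)\,e^{-\lambda(z+u_c)\cdot(U_c+3\varepsilon-u_c)}.$$

By (3), $G_z(S)\ge\sum_cg(z+U_c+3\varepsilon)$ for every $S$. By (4), $\mathbb EG_z\le\sum_cg(z+u_c)$.

To control size and variance, define

$$B(S)=e^{t(|S|-k)}+e^{t(V(S)-j)}+e^{t(j/4-V(S))}.$$

A sum $W$ of independent $[0,1]$ variables satisfies $\mathbb Ee^{\pm tW}\le\exp((e^{\pm t}-1)\mathbb EW)$. Each term of $B$ therefore has expectation at most $e^{-t^2j/2}\le\varepsilon/4$. For the first two terms use $(1-t)e^t\le1-t^2/2$ and $k\ge j$. For the third use $\mathbb EV(S)\ge(1-t)(j-1)$.

Now fix the choices for the examples one at a time, keeping track of

$$\Xi=\int_{-R}^R\phi(z)e^{-\mathbb EG_z}\,dz-\mathbb EB,$$

where expectations are over the choices not yet fixed. Write $\psi=\Psi(D(y)/\sqrt j)$. Initially $\Xi\ge\psi-2\varepsilon$, by (2). By convexity of the exponential, one of the two choices at each step does not decrease $\Xi$.

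The expectations are sums of explicit products over $X$, and the integrand has a polynomially bounded derivative. So we can evaluate $\Xi$ to within $\varepsilon/(2|X|)$ in polynomial time. Taking the better choice at each step, we reach a set $S$ with

$$\psi-3\varepsilon\le\Xi\le\Psi(U+3\varepsilon\mathbf 1)-B(S).$$

Return $S$ if $|S|\le k$, and the empty set otherwise. If $\psi\le8\varepsilon$ there is nothing to prove. Otherwise $B(S)<1$, so $|S|\le k$ and $j/4\le V(S)\le j$. Then (1) and monotonicity of $\Psi$ give $\mathrm{Succ}(S)\ge\Psi(U)-2\varepsilon\ge\psi-8\varepsilon$. ∎

With this subroutine, exhaustive search is needed only for small sets.

> **Algorithm 1.** Near-optimal teaching for exact identification.
>
> 1. List all sets of size at most $\min\{k,\ J/(\gamma(1-\gamma))\}$.
> 2. For each $j=J,\dots,k$ with $Y_j\neq\emptyset$, find $y\in Y_j$ that maximizes $\Psi(D(y)/\sqrt j)$ to within $\varepsilon$. Round it by Lemma 3 and add the result to the list.
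> 3. Return a listed set of highest success probability.

**Theorem 1.** *Fix $\gamma>0$. For exact identification with concept-independent errors in $[\gamma,1/2]$, there are deterministic $\varepsilon$-probable- and $\varepsilon$-size-optimizers with runtime*

$$(N/\varepsilon)^{O(1)}\,|X|^{O(\varepsilon^{-2}\log^2(|C|/\varepsilon))}.$$

*Proof.* For correctness, let $S^*$ attain $\mathrm{OPT}_k$, and suppose step 1 does not list it. Then $V(S^*)>J$, so $S^*\in Y_j$ for $j=\lceil V(S^*)\rceil\in[J,k]$. Since $\sqrt{V(S^*)/j}\ge1-t$, inequalities (1) and (2) give $\Psi(D(S^*)/\sqrt j)\ge\mathrm{OPT}_k-5\varepsilon$. Step 2 thus lists a set with success probability at least $\mathrm{OPT}_k-14\varepsilon$. It suffices to run the algorithm with $\varepsilon/14$ in place of $\varepsilon$.

For the runtime, note that $\ln\Psi(D(y)/\sqrt j)$ is concave in $y$. Since $\Psi\ge1/|C|$ on nonnegative vectors, it has a polynomial Lipschitz constant. One-dimensional quadrature evaluates it and its gradient to any inverse-polynomial accuracy. Step 2 therefore takes polynomial time by standard convex optimization, and step 1 accounts for the remaining factor.

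For size optimization, try $k=0,1,\dots,|X|$ and return the first set with success probability at least $p-\varepsilon$. ∎

For $\varepsilon=\varepsilon_0(\log N)^{-\beta}$ the runtime is $N^{O((\log N)^{2+2\beta})}$. The assumption $\gamma>0$ matters: without errors, distinguishing $\mathrm{OPT}_k=1$ from $\mathrm{OPT}_k=0$ is Hitting Set.

### 4.2 A matching lower bound

Fix a rational $\beta\in[0,1/2)$. The case $\beta=0$ corresponds to constant tolerance. Let $F$ be a formula with $M$ clauses given by the PCP theorem. Choose the least $\ell$ such that $\ell^{1/2}$ and $\ell^\beta$ are powers of two and $\ell^{3+2\beta}\ge2M$. Put

$$h=\ell^{1/2+\beta},\qquad w=\ell^{1/2-\beta},\qquad k=\ell^{2+2\beta}=h^3w,\qquad \rho=A/h .$$

Here $A$ is a constant power of two, chosen later. We have $M=\Theta(k\ell)$, so $\delta M\ge\delta_0k\ell$ for a constant $\delta_0>0$ independent of $A$. Put

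$$\delta_1=\frac{\delta_0}{6d^2},\qquad\eta=\frac{\delta_1}{2h}.$$

We assume throughout that $\ell$ is large in terms of all constants, since bounded formulas can be solved directly. Note that $\ln k=o(w)$ and $w\ln h=o(\ell)$.

The first step builds Boolean functions, called *patterns*, that can be contradicted equally often when $F$ is satisfiable. It combines several known devices:

- one example per assignment to a block, as in Pătraşcu and Williams (2010);
- complementary sets for checking agreement (Lund and Yannakakis, 1994);
- signed sums that amplify many small imbalances (Charikar, Newman and Nikolov, 2011);
- the fourth moment method (Berger, 1997).

For a pattern $\pi$, write $\Delta_\pi(S)=\sum_{x\in S}\pi(x)$.

**Lemma 4.** *In time $2^{O(\ell)}$ we can construct a set $X_0$ and a list of $2^{o(\ell)}$ patterns $X_0\to\{0,1\}$ such that:*

*(a) If $F$ is satisfiable, some $S\subseteq X_0$ of size $k$ has $\Delta_\pi(S)=\rho k$ for every pattern.*

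*(b) If $F$ is unsatisfiable, then for every $S\subseteq X_0$ with $|S|\le k$, at least an $e^{-3Aw}$ fraction of the list has $\Delta_\pi(S)\le(1-\eta)\rho|S|$.*

*Proof.* **Examples.** Greedily color the clauses with $3d$ colors, so that clauses of one color share no variable. Cut each color class into blocks of at most $\ell$ clauses. This needs at most $M/\ell+3d\le k$ blocks. Add empty blocks to get exactly $k$.

An example consists of a block and an assignment to its variables that satisfies its clauses. Each block has between $1$ and $8^\ell$ examples. These form $X_0$.

**Tests.** Form a multigraph on the blocks, joining two blocks by one edge for each variable they share. Its maximum degree is at most $3d\ell$, so we can greedily split its edges into at most $6d\ell$ matchings. Complete each to a perfect matching of the blocks, using *blank* pairs that carry no variable. Add $k-1$ entirely blank perfect matchings that together contain every pair of blocks once. Call these at most $2k$ perfect matchings the *tests*, and order each pair arbitrarily.

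For a given test, define $f(x)\in\{-1,1\}$ as follows. If the pair containing the block of $x$ carries a variable, $f(x)$ is the truth value that $x$ gives that variable, written as a sign. If the pair is blank, $f(x)=1$. Given $S$, let $S_i$ be its part in block $i$. For a pair $e=(i,j)$ of the test put

$$z_e=\sum_{x\in S_i}f(x)-\sum_{x\in S_j}f(x).$$

If $F$ is satisfiable, restricting a satisfying assignment to each block gives a set $S$ of size $k$ with $z_e=0$ in every test.

Suppose $F$ is unsatisfiable and $|S|=s\le k$. We claim that some test has

$$\sum_e|z_e|\ge\delta_1s. \tag{5}$$

Let $k_0$ be the number of blocks with $S_i=\emptyset$. Over the $k-1$ blank tests, the left side of (5) sums to $\sum_{i<j}\big||S_i|-|S_j|\big|\ge k_0s$. This proves the claim if $k_0\ge\delta_1k$.

Suppose $k_0<\delta_1k$, and call block $i$ *single* if $|S_i|=1$. Since $s\le k$, at most $k_0$ blocks have $|S_i|\ge2$. So fewer than $2\delta_1k$ blocks are not single. Let $m$ be the number of multigraph edges joining two single blocks whose examples disagree on the variable of that edge.

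Give each variable its value in some single block containing it, or an arbitrary value if there is none. A violated clause either lies in a block that is not single, or contains the variable of one of these $m$ edges. Thus $\delta_0k\ell\le2\delta_1k\ell+dm$, which gives $m\ge\delta_0k\ell/(2d)$. Each of the $m$ edges has $|z_e|=2$. Some test therefore has $\sum_e|z_e|\ge2m/(6d\ell)\ge\delta_1k$, proving (5).

**Patterns.** Split the $k/2$ pairs of each test into $1/(2\rho)$ *pieces* of $\rho k=Awh^2$ pairs. Split each piece into $Aw$ *groups* of $h^2$ pairs.

Let $\Omega$ be a list of $h^8$ vectors in $\{-1,1\}^{h^2}$ that is symmetric under negation and has unbiased, four-wise independent coordinates. To obtain one, take all polynomials of degree at most three over $\mathbb F_{h^2}$ and apply a fixed nontrivial additive character to their values.

A pattern is specified by a test, one of its pieces, and one vector of $\Omega$ for each group of that piece. These vectors give a sign $\omega_e$ to each pair $e=(i,j)$ of the piece. The pattern equals

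- $(1+\omega_ef(x))/2$ on the examples of block $i$,
- $(1-\omega_ef(x))/2$ on the examples of block $j$,
- $0$ on all blocks outside the piece.

There are at most $k^2$ choices of test and piece, and so at most $k^2h^{8Aw}=2^{o(\ell)}$ patterns. If $s'$ examples of $S$ lie in the blocks of the piece, then

$$\Delta_\pi(S)=\frac{s'}2+\frac12\sum_{e\text{ in the piece}}\omega_ez_e. \tag{6}$$

For the set given by a satisfying assignment, $s'=2\rho k$ and every $z_e$ is zero. This proves (a).

For (b), take a test satisfying (5). Averaging over its pieces, we find one with

$$\frac{s'}2-\frac1{4h}\sum_{e\text{ in the piece}}|z_e|\le2\rho\Big(\frac s2-\frac{\delta_1s}{4h}\Big)=(1-\eta)\rho s. \tag{7}$$

Choose the vectors for this piece independently and uniformly from $\Omega$. Within one group, $W=\sum_e\omega_ez_e$ has $\mathbb EW^2=\|z\|_2^2$ and $\mathbb EW^4\le3\|z\|_2^4$. The Paley–Zygmund inequality gives $P[W^2\ge\|z\|_2^2/4]\ge3/16$. By symmetry and Cauchy–Schwarz, with probability at least $3/32$,

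$$W\le-\|z\|_2/2\le-\|z\|_1/(2h).$$

When this happens in all $Aw$ groups, (6) and (7) give $\Delta_\pi(S)\le(1-\eta)\rho s$. Such patterns form at least a fraction $k^{-2}(3/32)^{Aw}\ge e^{-3Aw}$ of the list. ∎

The imbalance $\eta$ is small and is guaranteed for only a few patterns. We next copy the patterns just often enough for the learner's errors to expose it.

**Lemma 5.** *Fix rationals $\gamma,\kappa\in(0,1/2)$. In deterministic time $2^{O(\ell)}$ we can construct an instance with uniform error $\gamma$, $q=1$ and $2^\ell\le N\le2^{O(\ell)}$ such that*

$$\mathrm{OPT}_k\ge\tfrac12+\kappa\ell^{-\beta}\ \text{ if $F$ is satisfiable},\qquad \mathrm{OPT}_k\le\tfrac12-\kappa\ell^{-\beta}\ \text{ otherwise}.$$

*Proof.* Take $K$ and $I$ from Lemma 2. Choose an integer $a_0\ge1$ with $\Phi(a_0)\ge\frac12+\kappa$, and let $a=a_0\ell^{-\beta}$. Concavity of $\Phi$ on $[0,\infty)$ gives $\Phi(a)\ge\frac12+\kappa\ell^{-\beta}$. Fix $A$ so that

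$$A\ge18K^2a_0/\delta_1\qquad\text{and}\qquad A^2\ge2K(1+\ln(1/\gamma)).$$

Put $\Gamma=kI(\rho)$ and $\xi=K\rho a\sqrt k=Ka_0Aw$. Since $\rho^2k=A^2\ell$ and $\ell=hw$, we have

$$A^2\ell/K\le\Gamma\le KA^2\ell,\qquad \eta\Gamma\ge\frac{\delta_1A^2w}{2K}\ge9\xi. \tag{8}$$

Choose a multiple $n$ of the number of patterns with $|\ln n-(\Gamma-2\xi)|\le1$. This is possible because there are $2^{o(\ell)}$ patterns and $\xi=o(\ell)$. The value of $\Gamma$ is found by one-dimensional convex minimization. Note that $\ln n\ge A^2\ell/(2K)$.

The target is identically zero. There are $n$ rivals, and their restrictions to $X_0$ run through the list of patterns equally often. For each rival add a *private* example on which only that rival equals 1. All concepts are now distinct, and $2^\ell\le N\le2^{O(\ell)}$.

**Satisfiable case.** Use the set of Lemma 4(a). By Lemma 2(a), the probability that some rival has count at least $(1-\gamma)k-a\sqrt k$ is at most $ne^{-\Gamma+\xi}\le e^{1-\xi}$. The count of the target is binomial, with standard deviation at most $\sqrt k/2$. By the Berry–Esseen theorem it reaches this threshold with probability at least $\Phi(2a)-O(k^{-1/2})$. Hence

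$$\mathrm{OPT}_k\ge\Phi(2a)-O(\ell^{-1/2}). \tag{9}$$

**Unsatisfiable case.** Let $S$ be any set of size $s\le k$.

If $s\le\ell$, each rival independently passes every check with probability at least $\gamma^\ell$. When one does, teaching fails. Since $n\gamma^\ell\ge e^\ell$, we get $\mathrm{Succ}(S)\le\exp(-e^\ell)$.

Suppose $s>\ell$. Apply Lemma 4(b) to $S\cap X_0$, and discard the at most $k$ rivals whose private example is in $S$. This leaves at least

$$ne^{-3Aw}-k\ge e^{\Gamma-6\xi}$$

rivals with $\Delta_c(S)=\alpha s$ for some $\alpha\le(1-\eta)\rho$. As $I$ is convex and nonnegative with $I(0)=0$, each of them has $sI(\alpha)\le(1-\eta)\Gamma$.

Choose $\tau\in[a\sqrt s,a\sqrt s+1)$ so that $(1-\gamma)s+\tau$ is an integer. For large $\ell$ we have $\tau\le s/K$, and

$$K\alpha\tau+K\tau^2/s+\ln(s+1)\le\xi+O(\ln k)\le2\xi .$$

By Lemma 2(b), each of these rivals has count $(1-\gamma)s+\tau$ with probability at least $e^{-(1-\eta)\Gamma-2\xi}$. These events are independent. By (8), their probabilities sum to at least $e^{\eta\Gamma-8\xi}\ge e^\xi$. So one of them occurs with probability at least $1-\exp(-e^\xi)$.

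The target must then exceed $(1-\gamma)s+a\sqrt s$ to win. By Berry–Esseen, this has probability at most $\Phi(-2a)+O(s^{-1/2})$. Combining the two ranges of $s$,

$$\mathrm{OPT}_k\le\Phi(-2a)+O(\ell^{-1/2}). \tag{10}$$

Finally, $\Phi(2a)-\Phi(a)\ge a\phi(2a_0)=\Omega(\ell^{-\beta})$. Since $\beta<1/2$, this exceeds the error terms. So (9) gives $\mathrm{OPT}_k\ge\Phi(a)$ and (10) gives $\mathrm{OPT}_k\le1-\Phi(a)$. ∎

For $\beta=0$, this reduction turns $M$ clauses into an instance of size $2^{O(M^{1/3})}$, with a gap as close to 1 as we like. Our main theorem follows.

**Theorem 2.** *Assume SH. Fix a rational $\gamma\in(0,1/2)$ and constants $\varepsilon_0\in(0,1)$, $\beta\in[0,1/2]$ and $\zeta>0$. Let $\varepsilon=\varepsilon_0(\log N)^{-\beta}$. For exact identification with uniform error $\gamma$, there is no deterministic $\varepsilon$-probable-optimizer or $\varepsilon$-size-optimizer with runtime*

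$$N^{O((\log N)^{2+2\beta-\zeta})}.$$

*Moreover, for any constant $\kappa\in(0,1/2)$, deterministic time $N^{O((\log N)^{2-\zeta})}$ does not suffice to distinguish $\mathrm{OPT}_k\ge\frac12+\kappa$ from $\mathrm{OPT}_k\le\frac12-\kappa$.*

*Proof.* We may assume $\zeta\le1$. Decreasing $\beta$ only increases the tolerance. So, at the cost of halving $\zeta$, we may also assume that $\beta$ is rational and below $1/2$.

Given a CNF formula of length $L$, apply the PCP theorem and then Lemma 5 with $2\kappa>\varepsilon_0$. Since $\log N\ge\ell$, we have $\varepsilon<2\kappa\ell^{-\beta}$. Run the probable-optimizer with budget $k$, or the size-optimizer with $p=\frac12+\kappa\ell^{-\beta}$, for its promised time. Accept if it returns a set of size at most $k$ with success probability above $\frac12-\kappa\ell^{-\beta}$. This happens exactly when the formula is satisfiable.

Apart from a polynomial in $L$, the total time is

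$$2^{O(\ell^{3+2\beta-\zeta})}\le2^{O(M^{1-\zeta/4})}\le2^{O(L^{1-\zeta/5})},$$

contradicting SH. The last statement follows in the same way from Lemma 5 with $\beta=0$. ∎

Thus neither the power of the logarithm nor the power of $1/\varepsilon$ in Theorem 1 can be lowered while keeping the other.

### 4.3 Hardness of approximate identification

Theorem 1 assumes that only the target is good. With many good concepts, the teacher also benefits from leaving many of them uncontradicted. This makes the problem harder.

**Theorem 3.** *Fix a rational $\gamma\in(0,1/2)$ and $\varepsilon\in(0,1/2)$. With uniform error $\gamma$ and $q$ part of the input, it is NP-hard to distinguish $\mathrm{OPT}_k\ge1-\varepsilon$ from $\mathrm{OPT}_k\le\varepsilon$.*

*Proof.* It is NP-hard to distinguish $n$-vertex graphs with independence number at least $n^{0.9}$ from those with independence number at most $n^{0.1}$ (Håstad, 1999; Zuckerman, 2007). We may assume that $n$ is large. We may also assume that the edge set $E$ has $|E|\ge n/2$, since otherwise there is an independent set of size $n/2$.

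For each edge $e$ and endpoint $v$, create $n^3$ examples of *type* $(e,v)$. Put $k=n^3|E|\le n^5$. The target is identically zero. The rivals are listed below, and each equals 1 exactly on the stated types and on its own private examples.

| Family | Number of concepts | Types | Private examples per concept |
|---|---|---|---|
| each vertex $v$ | $n^5$ | all $(e,v)$ with $e\ni v$ | $1$ |
| each edge $e=uv$ | $n^9$ | $(e,u)$ and $(e,v)$ | $n^4+1$ |
| background | $\lceil n^{5.5}\rceil$ | none | $n^4+1$ |

Set $q=1-n^4/|X|$. The good concepts are then the target and the $n^6$ vertex concepts. The instance has polynomial size, and $|C|\le n^{11}$.

Consider a set $S$ of size $s\ge\ln^3n$, and put $T=\sqrt{2\gamma(1-\gamma)s\ln n}$. Call $(Ct(c,S)-(1-\gamma)s)/T$ the *level* of $c$, and $D_c(S)/T$ its *penalty*. Apply Lemma 1 with accuracy $(\ln n)^{-1/4}$. With probability $1-o(1)$, every level equals $Z_c/\sqrt{2\ln n}$ minus the penalty, up to $o(1)$.

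For a constant $b>0$ and a fixed collection of $n^{b+o(1)}$ concepts, the maximum of $Z_c/\sqrt{2\ln n}$ is $\sqrt b+o(1)$ with probability $1-o(1)$. For each $S$ we use this for only a constant number of collections. All statements about levels below therefore hold with probability $1-o(1)$, uniformly in $S$.

Suppose there is an independent set of size at least $n^{0.9}$. For each edge $e$, choose an endpoint $v$ outside it and take all examples of type $(e,v)$. At least $n^{5.9}$ good concepts have penalty zero, so some good concept reaches level $\sqrt{5.9}-o(1)$. Background concepts have level at most $\sqrt{5.5}+o(1)$. Edge concepts have penalty $(1-2\gamma)n^3/T\to\infty$. Hence $\mathrm{OPT}_k=1-o(1)$.

Now suppose the independence number is at most $n^{0.1}$, and let $|S|=s\le k$. At most $k$ concepts have a private example in $S$.

If $s<\ln^3n$, some edge has no example of either of its types in $S$. Then at least $n^9-k$ bad concepts have the same count distribution as the target. This distribution stochastically dominates that of every concept. By symmetry, $\mathrm{Succ}(S)\le(n^6+1)/(n^9-k)=o(1)$.

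If $s\ge\ln^3n$, let $p_v$ and $p_e$ be the penalties of the vertex and edge families, ignoring private examples. Note that $p_{uv}\le p_u+p_v$. There are two cases.

- Some edge has $p_e\le1/2$. A concept in its family reaches level $5/2-o(1)$, while all good concepts have level at most $\sqrt6+o(1)<2.46$.
- Every edge has $p_e>1/2$. Then the vertices with $p_v\le1/4$ form an independent set, so their families contain at most $n^{5.1}$ concepts. All good concepts have level at most $\max(\sqrt{5.1},\sqrt6-\frac14)+o(1)<2.27$. At least $n^{5.5}-k$ background concepts have penalty zero, and one of them reaches $\sqrt{5.5}-o(1)>2.34$.

In both cases $\mathrm{Succ}(S)=o(1)$. ∎

## 5 Conclusion

At a fixed positive error rate, exhaustive search for exact identification can be replaced by an additive approximation scheme with exponent $O(\varepsilon^{-2}\log^2(N/\varepsilon))$. Under SH both squares are optimal. Unless NP has quasi-polynomial algorithms, no such scheme exists for error-free learners or for general $q$. In this sense deductive errors make the teacher's computation easier, while accepting approximately correct concepts makes it harder.

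Two cases are not settled here. The algorithm does not cover errors that depend on the concept, and the lower bound does not match it for tolerances much smaller than $(\log N)^{-1/2}$.
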